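\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\title{Degree lower bounds for the high-order S-Lemma with application to switched polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the S-Lemma extends beyond quadratic functions when its constant multiplier is replaced by a rational function. For a polynomial $f$ that is positive on the closed unit ball of $\R^n$, we seek nonnegative polynomials $p,q$, not both zero, such that $pf-q(1-|x|^2)\ge0$ on $\R^n$. None of these polynomials has to be a sum of squares.

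Firstly, for all $d\ge4$ and $n\ge5$, we construct such an $f$ of degree at most $d$ that forces $\max\{\deg p,\deg q\}\ge2\lfloor d/4\rfloor\lfloor n/5\rfloor$.

Secondly, for fixed $d\ge4$ and unrestricted $n$, we show that the worst-case degree over all $f$ of degree at most $d$ with $\varepsilon\le f\le1$ on the ball is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. Quartics in $O(\log^5(1/\varepsilon))$ variables attain this order.

Finally, we construct switched systems with two homogeneous cubic sub-systems and a quadratic control Lyapunov function, for which every globally stabilizing convex combination with rational state-dependent weights has degree at least linear in the dimension.
\end{abstract}

\section{Introduction and Preliminaries}

\subsection{S-Lemma}

The S-Lemma of Yakubovich \cite{Yak} turns an implication between two quadratic inequalities into a single unconstrained inequality; see \cite{PT} for a survey. Following \cite{ZZS}, we call $f$ \emph{copositive} with $g$ if $f\ge0$ wherever $g\ge0$, and \emph{strictly copositive} if moreover $f>0$ at all such points other than the origin.

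\begin{theorem}[S-Lemma, \cite{Yak}]\label{thm:S}
Suppose that $f,g$ are polynomials of degree at most $2$ and that $g$ takes a positive value. If $f$ is copositive with $g$, then $f-\xi g\ge0$ on $\R^n$ for some constant $\xi\ge0$.
\end{theorem}

Zhang, Zhang and Sun \cite{ZZS} extended this result and its strict version to higher degrees. They keep $\xi$ constant and impose additional conditions on the joint range of $f$ and $g$. To remove these conditions, one has to let $\xi$ depend on $x$. Jukic \cite{Juk} considered nonnegative polynomials $\xi$. For a quartic form $f$ copositive with a quadratic form $g$ that takes a positive value, he showed that a quadratic $\xi$ suffices in two variables but not in three.

We allow $\xi=q/p$, where $p$ and $q$ are arbitrary nonnegative polynomials. One might hope that their degrees can be bounded in terms of $\deg f$ and $\deg g$, as in Theorem \ref{thm:S}. We show that this fails even when $f$ is a quartic and $g$ defines the unit ball.

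\subsection{Rational Multiplier and Multiplier Degree}

Throughout, $|x|$ is the Euclidean norm and $g_\circ(x)=1-|x|^2$.

\begin{definition}
Let $f,g$ be real functions on a nonempty set $T\subset\R^n$. A \emph{multiplier pair} for $(f,g)$ on $T$ is a pair of polynomials $p,q$ such that
\[
p\ge0,\qquad q\ge0,\qquad pf-qg\ge0\qquad\text{on }T,
\]
and $p+q$ is not identically zero on $T$. The \emph{multiplier degree} $\delta_T(f,g)$ is the least value of $\max\{\deg p,\deg q\}$ over all such pairs, or $\infty$ if there is none. We write $\delta$ for $\delta_{\R^n}$.
\end{definition}

The number $\delta(f,g)$ is unchanged by an invertible affine change of variables, and by multiplying $f$ or $g$ by a positive constant. Hence a constraint $r^2-|x-x^*|^2$ with $r>0$ can always be replaced by $g_\circ$. Theorem \ref{thm:S} gives $\delta(f,g_\circ)=0$ for every quadratic $f$ that is nonnegative on the ball.

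Most known degree lower bounds concern sums of squares. Stengle \cite{Ste} gave one for certificates without a denominator. Sharp worst-case bounds for such certificates, which grow like a power of the inverse positivity margin, were recently obtained by Zhao and Gan \cite{ZG} and announced by Taveira Blomenhofer et al.\ \cite{Blo}. Grigoriev and Vorobjov \cite{GV} proved an exponential bound for Positivstellensatz refutations of a system with a growing number of constraints. Closest in form to our first result, Blekherman, Gouveia and Pfeiffer \cite{BGP} found nonnegative quartics whose sum-of-squares denominators have degree $\Omega(n)$.

These results do not give lower bounds on $\delta$. For example, the quartics of \cite{BGP} have the multiplier pair $(1,0)$. In the other direction, a lower bound on $\delta$ applies to every identity $pf=\sigma+qg$ with $p\ne0$, however the nonnegativity of $p,q,\sigma$ is certified. We know of no earlier lower bound on $\delta$ that grows with the dimension or with the inverse margin.

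\subsection{Applications of the S-Lemma to Switched Systems}

Two linear sub-systems can be quadratically stabilized by switching exactly when some constant convex combination of them is asymptotically stable. Sufficiency is due to Wicks, Peleties and DeCarlo \cite{WPD}, and necessity to Feron \cite{Fer}, who used the strict S-Lemma. The nonlinear extension in \cite{ZZS} again requires a joint-range condition. We ask how complicated the weights of a stable convex combination must be when that condition is dropped.

\subsection{Model}

Consider a switched system with two polynomial sub-systems
\begin{equation}\label{eq:sys}
S_1:\ \dot X=W_1(X),\qquad S_2:\ \dot X=W_2(X),\qquad X=(x_0,x)\in\R^{n+1}.
\end{equation}
We use the Lyapunov functions with homogeneous derivative (LFHD) of \cite{ZZS}, with the standard dilation. Thus a positive definite $C^1$ function $V$ is a LFHD if $\dot V|_{S_1}$ and $\dot V|_{S_2}$ are even and homogeneous of the same degree, and at least one of them is negative at each $X\ne0$. A \emph{rational convex combination} of \eqref{eq:sys} is a system
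\begin{equation}\label{eq:comb}
\dot X=\frac{p(X)W_1(X)+q(X)W_2(X)}{p(X)+q(X)}\qquad(X\ne0)
\end{equation}
with an equilibrium at $0$, where $p,q$ are nonnegative polynomials and $p+q>0$ off the origin. Its degree is $\max\{\deg p,\deg q\}$.

Our contributions are the following.
\begin{itemize}
\item For $d\ge4$ and $n\ge5$, a polynomial of degree at most $d$ that is positive on the ball can have multiplier degree $\Omega(nd)$ (Theorem \ref{thm:dim}).
\item For fixed $d\ge4$ and unrestricted dimension, the worst-case multiplier degree at margin $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ (Theorem \ref{thm:margin}). The new part is the lower bound; the upper bound uses a standard method.
\item The bound $\Omega(nd)$ also holds for globally stabilizing rational convex combinations of certain systems \eqref{eq:sys} with a quadratic LFHD (Theorem \ref{thm:switch}).
\end{itemize}

Section \ref{sec:main} proves these results in this order, and Section \ref{sec:conc} concludes.

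\section{Main Results}\label{sec:main}

A separating line for the joint range, as in \cite{Yak,ZZS}, only describes constant multipliers. A functional that is merely positive on squares cannot rule out general nonnegative multipliers. We proceed differently. We construct an algebraic set on which the implication from $g$ to $f$ holds for a reason that polynomials of low degree cannot detect, and then add the equations of this set to $f$ as a penalty. The following lemma lets us work on any subset, even one on which the original multipliers vanish.

\begin{lemma}\label{lem:limit}
Let $T\subset\R^n$ be nonempty.

$(i)$ If $f_k\to f$ and $g_k\to g$ pointwise on $T$, then $\delta_T(f,g)\le\liminf_k\delta_T(f_k,g_k)$.

$(ii)$ If $f,g$ are continuous on $\R^n$, then $\delta_T(f,g)\le\delta(f,g)$.
\end{lemma}

\begin{proof}
$(i)$ Suppose that infinitely many $(f_k,g_k)$ have multiplier pairs $(p_k,q_k)$ on $T$ of degree at most $D$. The restrictions to $T$ of polynomials of degree at most $D$ form a finite-dimensional space. Fix a norm on it, scale so that $\|p_k\|+\|q_k\|=1$, and pass to a convergent subsequence. The limit is nonzero on $T$, and the three inequalities pass to the limit at each point of $T$.

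$(ii)$ Let $(p,q)$ be a multiplier pair on $\R^n$ and fix $x^*\in T$. Since $p+q$ is a nonzero polynomial, there are vectors $a_k\to0$ with $(p+q)(x^*+a_k)>0$. Then $p(\cdot+a_k),q(\cdot+a_k)$ form a multiplier pair on $T$ for $(f(\cdot+a_k),g(\cdot+a_k))$. Now apply $(i)$.
\end{proof}

\subsection{A Lower Bound in Terms of the Dimension and the Degree}

Let $m\ge2$ be even and $N\ge1$. Define binary forms $A$ and $B$, of degrees $m$ and $m-1$, by
\[
A(w,v)=\bigl(\operatorname{Re}(w+\mathrm iv)^{m/2}\bigr)^2,\qquad
vB(w,v)=\bigl(\operatorname{Im}(w+\mathrm iv)^{m/2}\bigr)^2 .
\]
We use $5N$ variables: $t$, the variables $w_j,v_j,s_j,z_j$ for $1\le j\le N$, and $y_2,\dots,y_N$. Write $y_1=z_1$ and $y=y_N$. Consider the equations
\begin{equation}\label{eq:chain}
s_j=tv_j,\qquad z_j=A(w_j,v_j)+s_jB(w_j,v_j),\qquad y_j=y_{j-1}z_j\quad(j\ge2).
\end{equation}
Let $E$ be the sum of the squared differences of their two sides, so that $\deg E\le2m$. If $E=0$ and $t\ge0$, then all $z_j\ge0$, and hence $y\ge0$. Therefore
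\begin{equation}\label{eq:imp}
E=0\ \text{ and }\ y\le0\quad\Longrightarrow\quad ty\ge0 .
\end{equation}

For $l\in\{0,\dots,2m-1\}^N$, $\rho\in(0,\infty)^N$ and $t\in\R$, let $x(l,t,\rho)$ be the solution of \eqref{eq:chain} with
\[
w_j=\rho_j\cos(\pi l_j/m),\qquad v_j=\rho_j\sin(\pi l_j/m).
\]
Let $T$ be the set of all these points. Let $e_j\in\{0,1\}$ be the parity of $l_j$, and put $e(l)=\sum_je_j$. Since $(w_j+\mathrm iv_j)^{m/2}=\rho_j^{m/2}\mathrm i^{\,l_j}$, at the point $x(l,t,\rho)$ we have
\begin{equation}\label{eq:zy}
z_j=\rho_j^m\,t^{e_j},\qquad y=t^{e(l)}\prod_j\rho_j^m .
\end{equation}

We first bound the multiplier degree of the implication \eqref{eq:imp}, and then deduce Theorem \ref{thm:dim}.

\begin{lemma}\label{lem:parity}
$\delta_T(ty,-y)\ge mN$.
\end{lemma}

\begin{remark}
The proof shows that a multiplier pair must detect the parity of $l_1+\dots+l_N$. Its last step is a trigonometric variant of the parity lower bound of Minsky and Papert \cite{MP}, in the weak form of \cite{ABFR}. The difficulty here is that the partial products $y_j$ are themselves variables, so the multipliers can use them at degree one.
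\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
Suppose that $(p,q)$ is a multiplier pair of degree less than $mN$. Then $p$, $q$ and $y(tp+q)$ are nonnegative on $T$. For a polynomial $h$, write $h_l(t,\rho)=h(x(l,t,\rho))$. This is a polynomial in $(t,\rho)$.

Firstly we eliminate $\rho$. Let $\gamma$ be the lexicographically largest exponent such that $\rho^\gamma$ has a nonzero coefficient in some $p_l$ or $q_l$. Denote the coefficients of $\rho^\gamma$ in $p_l$ and $q_l$ by $P_l(t)$ and $Q_l(t)$. Put $\rho_j=R^{c_j}$, with $c_1\gg\dots\gg c_N>0$ chosen so that $\rho^\gamma$ dominates all other occurring monomials as $R\to\infty$. Using \eqref{eq:zy}, we obtain
\begin{equation}\label{eq:PQ}
P_l(t)\ge0,\qquad Q_l(t)\ge0,\qquad t^{e(l)}\bigl(tP_l(t)+Q_l(t)\bigr)\ge0
\end{equation}
for all $l$ and all $t\in\R$.

Secondly we compare orders of vanishing at $t=0$. A nonzero nonnegative univariate polynomial has even order and a positive lowest coefficient. Suppose $(P_l,Q_l)\ne(0,0)$. The order of $Q_l$ is even or infinite, and that of $tP_l$ is odd or infinite. So the two orders differ, and the smaller one is the order of $tP_l+Q_l$. By \eqref{eq:PQ}, it has the parity of $e(l)$. Hence, near $0$, the term $Q_l$ dominates if $e(l)$ is even, and $tP_l$ dominates if $e(l)$ is odd. There are finitely many $l$, so we can fix $\tau>0$ such that
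\begin{equation}\label{eq:sign}
(-1)^{e(l)}\bigl(Q_l(\tau)-\tau P_l(\tau)\bigr)\ge0
\end{equation}
for all $l$, with strict inequality for at least one $l$.

Thirdly we define the linear functional
\[
\Lambda(h)=\sum_l(-1)^{e(l)}\,\tau^{-\sum_je_j\lfloor\gamma_j/m\rfloor}\,[\rho^\gamma]\,h_l(\tau,\rho),
\]
where $[\rho^\gamma]$ extracts the coefficient of $\rho^\gamma$. By \eqref{eq:sign}, $\Lambda(q)-\tau\Lambda(p)>0$. To get a contradiction, it suffices to show that $\Lambda(h)=0$ for every monomial $h$ of degree less than $mN$.

Let $\alpha_j$ be the total degree of $h$ in $w_j,v_j,s_j$. By \eqref{eq:chain} and \eqref{eq:zy},
\[
h_l(\tau,\rho)=c\prod_{j=1}^N\rho_j^{\alpha_j+m\nu_j}\,\tau^{e_j\nu_j}\,H_j(\pi l_j/m).
\]
Here $c$ is a power of $\tau$, the $\nu_j$ are nonnegative integers, and $H_j$ is a trigonometric polynomial of degree at most $\alpha_j$. None of them depends on $l$. If $\alpha_j+m\nu_j\ne\gamma_j$ for some $j$, then $\Lambda(h)=0$. Otherwise
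\[
\Lambda(h)=c\prod_{j=1}^N\ \sum_{l_j=0}^{2m-1}(-1)^{l_j}\,\tau^{e_j(\nu_j-\lfloor\gamma_j/m\rfloor)}H_j(\pi l_j/m).
\]
Since $\deg h<mN$, some $j$ has $\alpha_j<m$. For this $j$ we have $\nu_j=\lfloor\gamma_j/m\rfloor$. The $j$-th factor is then zero, because $\sum_{a=0}^{2m-1}(-1)^a\exp(\mathrm i\pi ra/m)=0$ for every integer $r$ with $|r|<m$.
\end{proof}

\begin{theorem}\label{thm:dim}
For all $d\ge4$ and $n\ge5$, there is a polynomial $f$ of degree at most $d$, strictly positive on the closed unit ball of $\R^n$, such that
\[
\delta(f,g_\circ)\ge2\lfloor d/4\rfloor\lfloor n/5\rfloor .
\]
\end{theorem}

\begin{proof}
Take $m=2\lfloor d/4\rfloor$ and $N=\lfloor n/5\rfloor$. Regard $T$ as a subset of $\R^n$ by setting the unused variables to zero. By Lemmas \ref{lem:limit}$(i)$ and \ref{lem:parity}, for every sufficiently large $k$ the polynomials
\begin{equation}\label{eq:phig}
\varphi=ty+\frac1k,\qquad g=-y-\frac{|x|^2}{k}
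\qquad\text{satisfy}\qquad\delta_T(\varphi,g)\ge mN .
\end{equation}
Fix such a $k$. The set $\Omega=\{g\ge0\}$ is a closed ball of radius $k/2$ contained in $\{y\le0\}$. By \eqref{eq:imp}, $E$ has no zero on the compact set $\Omega\cap\{\varphi\le0\}$. Hence $f=\varphi+KE$ is positive on $\Omega$ for large $K$, and $\deg f\le2m\le d$. Since $f=\varphi$ on $T$, Lemma \ref{lem:limit}$(ii)$ gives $\delta(f,g)\ge mN$. An affine change of variables and a positive scaling turn $g$ into $g_\circ$.
\end{proof}

\begin{example}
For $d=4$, the polynomial constructed above is
\[
f=ty_N+\frac1k+K\sum_{j=1}^N\Bigl((s_j-tv_j)^2+(z_j-w_j^2-s_jv_j)^2\Bigr)+K\sum_{j=2}^N(y_j-y_{j-1}z_j)^2 .
\]
For large $k$, and then large $K$, it is positive on the ball $\{g\ge0\}$, where $g=-y_N-|x|^2/k$. Every multiplier pair for $(f,g)$ has degree at least $2N$.
\end{example}

\begin{remark}
The bound carries over to two forms of the same degree, as considered in \cite{ZZS}. For even $d$ and $f$ as in Theorem \ref{thm:dim}, put $F=x_0^df(x/x_0)$ and $G=|X|^{d-2}(x_0^2-|x|^2)$. Then $F$ is strictly copositive with $G$. Setting $x_0=1$ shows that nonnegative forms $p,q$, not both zero, with $pF-qG\ge0$ must satisfy $\max\{\deg p,\deg q\}\ge2\lfloor d/4\rfloor\lfloor n/5\rfloor-d+2$.
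\end{remark}

\subsection{The Sharp Order in Terms of the Positivity Margin}

Let $D(d,\varepsilon)$ be the supremum of $\delta(f,g_\circ)$ over all $n$ and all polynomials $f$ of degree at most $d$ with $\varepsilon\le f\le1$ on the unit ball of $\R^n$.

\begin{theorem}\label{thm:margin}
There are absolute constants $c,\varepsilon_0>0$, and for each $d\ge4$ a constant $C_d$, such that
\[
c\log(1/\varepsilon)\le D(d,\varepsilon)\le C_d\log(1/\varepsilon)\qquad(0<\varepsilon\le\varepsilon_0).
\]
The lower bound holds already for a polynomial of degree at most $4$ in $O(\log^5(1/\varepsilon))$ variables.
\end{theorem}

The limits in the previous subsection give no control of the margin, so we use a second construction, with its own notation. We need three lemmas. The first is a quantitative form of a classical valuation obstruction involving three quadrants (cf.\ \cite{PD}). Its proof compares $h(a)$ with $h(-a)$ root by root, in the manner of Newman \cite{New}. Fix an integer $L\ge1$ and put $\Gamma=\{2,4,\dots,2^L\}$.

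\begin{lemma}\label{lem:quad}
Let $H_1,H_2$ be real polynomials in two variables of degree at most $\Delta$, not both zero, and let $H_3=H_1+H_2$. Suppose that for all $a,b\in\Gamma$,
\begin{gather*}
H_1(a,b)\ge0,\qquad H_2(a,b)\ge0,\\
H_1(-a,b)\le0\le H_3(-a,b),\qquad H_2(a,-b)\le0\le H_3(a,-b).
\end{gather*}
Then $L\le121\Delta$.
\end{lemma}

\begin{proof}
Put $\lambda=25/16$. We claim that a univariate polynomial $h$ of degree at most $\Delta$ satisfies
\begin{equation}\label{eq:flip}
\lambda^{-1}|h(a)|\le|h(-a)|\le\lambda|h(a)|
\end{equation}
for all but at most $20\Delta$ points $a\in\Gamma$. We may assume $h\ne0$. For each complex root $\zeta$, counted with multiplicity, put $r_\zeta(a)=\min\{a/|\zeta|,|\zeta|/a\}$, with $r_0=0$. Summing two geometric series gives $\sum_{a\in\Gamma}r_\zeta(a)\le4$. So $\sum_\zeta r_\zeta(a)\le1/5$ for all but at most $20\Delta$ points $a$. At the remaining points, both $|h(-a)/h(a)|$ and its reciprocal are at most
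\[
\prod_\zeta\frac{1+r_\zeta(a)}{1-r_\zeta(a)}\le\Bigl(1-\sum_\zeta r_\zeta(a)\Bigr)^{-2}\le\lambda .
\]
This proves the claim.

Apply \eqref{eq:flip} to each $H_i$ along every row and column of $\Gamma^2$. All six comparisons hold at all but at most $120\Delta L$ points. Let $(a,b)$ be a point where they hold, and put $t_i=H_i(a,b)\ge0$. The sign conditions give
\[
\lambda t_2\ge H_2(-a,b)=|H_1(-a,b)|+|H_3(-a,b)|\ge(t_1+t_3)/\lambda,
\]
and likewise $\lambda t_1\ge(t_2+t_3)/\lambda$. Adding these, we get $\lambda^2(t_1+t_2)\ge3(t_1+t_2)$. As $\lambda^2<3$, it follows that $t_1=t_2=0$. By the Schwartz--Zippel bound, a nonzero polynomial of degree at most $\Delta$ has at most $\Delta L$ zeros in $\Gamma^2$. Hence $L^2\le121\Delta L$.
\end{proof}

Next we build a subset of the Boolean cube that encodes the condition ``$a>0$ or $b>0$'' but hides the reason from polynomials of low degree. We split each binary digit of $a-1$ and $b-1$ into random additive shares, an idea from cryptography (cf.\ the private circuits of \cite{ISW}). We store the multiples of the modulus in unary counters and symmetrize them as in \cite{MP}. Sherstov \cite{She} used modular sums and counters in a related way for intersections of halfspaces.

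Put $k=2L+2$, $M=2^k$ and $R=2k^4$. Introduce \emph{share bits} $x_{i,j,r}$ for $0\le i<2k$, $1\le j\le k$ and $0\le r<k$. Define the linear forms
\[
\sigma_{i,j}=\sum_{r=0}^{k-1}2^rx_{i,j,r},\qquad\sigma_i=\sum_{j=1}^k\sigma_{i,j}.
\]
Introduce also \emph{counters} $\kappa_0,\dots,\kappa_{2k+2}$, each of which is the sum of its own $R$ new variables. In total there are $n=2k^3+(2k+3)R=O(L^5)$ variables. Let a bar denote reduction of all coefficients modulo $M$ into $\{0,\dots,M-1\}$, and define
\begin{gather*}
h_i=\overline{\sigma_i^2-\sigma_i}\quad(0\le i<2k),\qquad h_{2k}=\overline{\sigma_{k-1}\sigma_{2k-1}},\\
h_{2k+1}=\overline{1+\textstyle\sum_{i=0}^{k-1}2^i\sigma_i},\qquad
h_{2k+2}=\overline{1+\textstyle\sum_{i=0}^{k-1}2^i\sigma_{k+i}} .
\end{gather*}
Each $h_i$ has fewer than $R$ monomials, so $0\le h_i\le M(R-1)$ on $\{0,1\}^n$. Put $c_i=h_i-M\kappa_i$ and
\[
u=c_{2k+1},\qquad v=c_{2k+2},\qquad Z=\{x\in\{0,1\}^n:c_0=\dots=c_{2k}=0\}.
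\]
Note that $u$ and $v$ are affine functions. Let $S$ be the set of pairs $(a,b)$ with $|a|,|b|\in\Gamma$ and $\max\{a,b\}>0$.

\begin{lemma}\label{lem:avg}
There are probability measures $\mu_{a,b}$ on the sets $\{x\in Z:u=a,\ v=b\}$, $(a,b)\in S$, with the following property. For every polynomial $p$ of degree at most $D<k/2$, there is a polynomial $P$ in two variables of degree at most $D$ such that $\int p\,d\mu_{a,b}=P(a,b)$ for all $(a,b)\in S$.
\end{lemma}

\begin{proof}
Define $\omega_0,\dots,\omega_{2k-1}\in\{0,1\}$ by
\[
a-1\equiv\sum_{i=0}^{k-1}2^i\omega_i,\qquad b-1\equiv\sum_{i=0}^{k-1}2^i\omega_{k+i}\pmod M .
\]
One of $a,b$ lies in $[1,M/2]$, so $\omega_{k-1}\omega_{2k-1}=0$.

Independently for each $i$, choose the shares $\sigma_{i,1},\dots,\sigma_{i,k}\in\{0,\dots,M-1\}$ uniformly subject to $\sigma_i\equiv\omega_i\pmod M$. This determines the share bits. Any $k-1$ of these $k$ shares are independent and uniform. Hence the expectation of a monomial of degree less than $k$ in the share bits does not depend on $(a,b)$.

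Now prescribe the counter values
\begin{equation}\label{eq:count}
\kappa_i=\frac{h_i}{M}\quad(i\le2k),\qquad\kappa_{2k+1}=\frac{h_{2k+1}-a}{M},\qquad\kappa_{2k+2}=\frac{h_{2k+2}-b}{M}.
\end{equation}
They are integers, and they lie in $[0,R]$ because $|a|,|b|<M$. Given the shares, choose the bits of each counter uniformly among those with the prescribed sum, independently for different counters. This defines $\mu_{a,b}$, which has the required support.

It suffices to treat a multilinear monomial $p$. Given the shares, a product of $r$ distinct bits of the $i$-th counter has expectation $\binom{\kappa_i}{r}/\binom Rr$, a polynomial of degree $r$ in $\kappa_i$. By \eqref{eq:count}, the conditional expectation of $p$ is therefore a fixed polynomial in the share bits and $(a,b)$. Its degree is at most $2D<k$ in the share bits and at most $D$ in $(a,b)$. Averaging over the shares proves the lemma.
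\end{proof}

The third lemma gives the upper bound. It applies Newman's idea of geometrically spaced scales \cite{New} to a disjunction of two inequalities, as in Beigel, Reingold and Spielman \cite{BRS}. Newman's construction is also used for positivity certificates in \cite{ZG}.

\begin{lemma}\label{lem:upper}
Let $F,G$ be forms of even degrees at most $d$, where $d$ is even. Suppose that $|F|,|G|\le1$ and $\max\{F,-G\}\ge\eta>0$ on the unit sphere, and put $J=\lceil\log_2(1/\eta)\rceil$. Then there are nonnegative forms $p,q$ of degree at most $21d(J+1)$ such that $pF-qG>0$ off the origin.
\end{lemma}

\begin{proof}
Put
\[
\psi(s)=\frac{s}{1+s^2}\left(\frac{(1+s)^2}{1+s^2}\right)^4,\qquad\Psi(s)=\sum_{j=0}^J\psi(2^js).
\]
We have $\psi\ge0$ on $[0,\infty)$, and $|\psi(s)|\le\min\{|s|,1/|s|\}$ for $s<0$. So $\Psi\ge-4$ on $\R$. On $[1,2]$ we have $\psi\ge\frac25(\frac95)^4>4$, so $\Psi>4$ on $[\eta,1]$. Therefore $\Psi(F)+\Psi(-G)>0$ on the sphere.

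Write $\Psi(s)=s\,a(s)/b(s)$, where $b(s)=\prod_{j=0}^J(1+4^js^2)^5$ and $a$ is a nonnegative polynomial of smaller degree. Then $p=a(F)b(-G)$ and $q=a(-G)b(F)$ are nonnegative, have degree at most $20d(J+1)$, and satisfy $pF-qG>0$ on the sphere. Their homogeneous components have even degrees. Multiply these components by powers of the squared norm so that $pF$ and $qG$ become forms of degree $20d(J+1)+d$. The values on the sphere do not change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
\emph{Lower bound.} With the notation of Lemma \ref{lem:avg}, define
\[
\varphi=Mu+3u^2+v^2,\qquad g=-v-\sum_{\nu=1}^n(x_\nu^2-x_\nu),\qquad
E=\sum_{i=0}^{2k}c_i^2+\sum_{\nu=1}^n(x_\nu^2-x_\nu)^2 .
\]
The polynomials $\varphi,g,c_i$ have integer coefficients and degree at most $2$. For each of them, the sum of the absolute values of the coefficients is at most some $\beta=2^{O(L)}$. On $Z$ we have $g=-v$, so $g$ takes a positive value by Lemma \ref{lem:avg}. Thus $\Omega=\{g\ge0\}$ is a closed ball of positive radius, and $|x|\le2^{O(L)}$ on $\Omega$.

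Firstly we show that
\begin{equation}\label{eq:cover}
x\in Z\ \text{ and }\ v\le0\quad\Longrightarrow\quad\varphi\ge1 .
\end{equation}
On $Z$ we have $\sigma_i(\sigma_i-1)\equiv0\pmod{2^k}$, so every $\sigma_i$ is congruent to $0$ or $1$. Moreover $\sigma_{k-1}\equiv0$ or $\sigma_{2k-1}\equiv0$. In the first case, $u$ is congruent modulo $M$ to an integer in $[1,M/2]$. Then $u\ge1$ or $u\le-M/2$, and so $\varphi\ge u(M+3u)>0$. In the second case, the same argument and $v\le0$ give $v\le-M/2$, and so $\varphi\ge-M^2/12+M^2/4>0$. Since $\varphi$ is an integer, \eqref{eq:cover} follows.

Secondly we estimate the margin. Put
\[
\theta=\frac1{12\beta},\qquad K=\theta^{-4}\Bigl(1+\max_\Omega|\varphi|\Bigr),\qquad f=\varphi+KE .
\]
Let $x\in\Omega$. If $E(x)>\theta^4$, then $f(x)\ge1$. Otherwise $|x_\nu(x_\nu-1)|\le\theta^2$ for all $\nu$, so some $x'\in\{0,1\}^n$ satisfies $\|x-x'\|_\infty\le\theta$. Between $x$ and $x'$, each of $\varphi,g,c_i$ changes by at most $3\beta\theta=1/4$. Hence $|c_i(x')|\le\theta^2+1/4<1$ for $i\le2k$, and $-v(x')=g(x')\ge-1/4$. By integrality, $x'\in Z$ and $v(x')\le0$. Now \eqref{eq:cover} gives $f(x)\ge\varphi(x)\ge3/4$. Consequently
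\begin{equation}\label{eq:margin}
3/4\le f\le2^{C_0L}\quad\text{on }\Omega
\end{equation}
for an absolute constant $C_0>0$.

Thirdly we show that $\delta(f,g)\ge L/121-2$. Let $T$ be the union of the supports of the measures $\mu_{a,b}$. On $T$ we have $f=\varphi$ and $g=-v$. By Lemma \ref{lem:limit}$(ii)$, it suffices to bound the degree $D$ of a multiplier pair $(p,q)$ for $(\varphi,-v)$ on $T$. If $D\ge k/2=L+1$, we are done. Otherwise, let $P,Q$ be the averages of $p,q$ given by Lemma \ref{lem:avg}, and put
\[
H_1(a,b)=(Ma+3a^2+b^2)P(a,b),\qquad H_2(a,b)=bQ(a,b).
\]
The polynomials $P$, $Q$ and $H_1+H_2$ are nonnegative on $S$. Since $p+q$ is positive somewhere on $T$, the polynomials $H_1,H_2$ are not both zero. For $a,b\in\Gamma$ we have
\[
-Ma+3a^2+b^2\le-2M+4^{L+1}=-M<0 .
\]
So all hypotheses of Lemma \ref{lem:quad} hold with $\Delta=D+2$, and $D\ge L/121-2$.

Given a small $\varepsilon$, take $L=\lfloor\log_2(1/\varepsilon)/(C_0+1)\rfloor$. Divide $f$ by $2^{C_0L}$ and map $\Omega$ onto the unit ball. By \eqref{eq:margin}, the resulting polynomial lies between $\varepsilon$ and $1$ on the ball. This proves the lower bound.

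\emph{Upper bound.} Increasing $d$ by one if necessary, assume that $d$ is even. Let $\varepsilon\le f\le1$ on the ball, and put $F=x_0^df(x/x_0)$ and $G=x_0^2-|x|^2$. Up to sign, every unit vector is $(\cos\vartheta,\omega\sin\vartheta)$ with $|\omega|=1$ and $0\le\vartheta\le\pi/2$. For fixed $\omega$, the value of $F$ is a trigonometric polynomial $F_\omega(\vartheta)$ of degree at most $d$, and $2^{-d/2}\varepsilon\le F_\omega\le1$ on $[0,\pi/4]$. By equivalence of norms on the space of these univariate polynomials, $|F_\omega|,|F_\omega'|\le C$ everywhere, where $C\ge1$ depends only on $d$.

Put $\eta=2^{-d/2-1}\varepsilon/C$. If $\vartheta\le\pi/4+\eta$, then $F_\omega(\vartheta)\ge C\eta$. Otherwise $-G=\sin(2\vartheta-\pi/2)\ge\eta$. Apply Lemma \ref{lem:upper} to $(F/C,G)$ and set $x_0=1$.
\end{proof}

\subsection{Application to Switched Polynomial Systems with Two Sub-systems}

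We return to the construction used for Theorem \ref{thm:dim}.

\begin{theorem}\label{thm:switch}
Let $d\ge4$ be even and $n\ge5$. There are homogeneous polynomial vector fields $W_1,W_2$ of degree $d-1$ on $\R^{n+1}$ such that:

$(i)$ $V=\frac12|X|^2$ is a LFHD of system \eqref{eq:sys};

$(ii)$ some rational convex combination \eqref{eq:comb} is globally asymptotically stable;

$(iii)$ every globally asymptotically stable rational convex combination has degree at least $2\lfloor d/4\rfloor\lfloor n/5\rfloor$.
\end{theorem}

\begin{remark}
Item $(iii)$ concerns stability itself, so it cannot be avoided by choosing another Lyapunov function for \eqref{eq:comb}. For linear sub-systems with a quadratic LFHD, degree zero suffices in every dimension \cite{Fer}. For cubic sub-systems ($d=4$), no fixed degree suffices in all dimensions.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
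Take $T,E,k,\varphi,g,\Omega$ from the proof of Theorem \ref{thm:dim}, and put
\[
\Phi=ty+\frac{x_0^2}{k},\qquad G=-x_0y-\frac{|x|^2}{k},\qquad\widetilde E=x_0^dE(x/x_0).
\]
Then $\widetilde E$ is a nonnegative form of degree $d$. For $K>0$, define
\[
W_1=-|X|^{d-4}\,\Phi\,X-\frac Kd\nabla\widetilde E,\qquad W_2=|X|^{d-4}\,G\,X .
\]

$(i)$ By Euler's identity,
\[
\dot V|_{S_1}=-|X|^{d-2}\Phi-K\widetilde E,\qquad\dot V|_{S_2}=|X|^{d-2}G .
\]
If $X\ne0$ and $G(X)\ge0$, then $X$ is a nonzero multiple of $(1,x)$ for some $x\in\Omega$. At $(1,x)$ we have $-\dot V|_{S_1}=(1+|x|^2)^{d/2-1}\varphi+KE$. Since $E$ has no zero on $\Omega\cap\{\varphi\le0\}$, this is positive on all of $\Omega$ for large $K$. Fix such a $K$.

$(ii)$ By $(i)$ and compactness, Lemma \ref{lem:upper} applies to positive multiples of $-\dot V|_{S_1}$ and $\dot V|_{S_2}$. It gives nonnegative forms $p,q$ with $p\dot V|_{S_1}+q\dot V|_{S_2}<0$ off the origin. In particular $p+q>0$ there, and $V$ is a radially unbounded strict Lyapunov function for \eqref{eq:comb}.

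$(iii)$ Suppose that \eqref{eq:comb} is globally asymptotically stable, and let $x\in T$. The nonnegative form $\widetilde E$ vanishes on the ray $\{r(1,x):r>0\}$, so its gradient vanishes there too. Hence the vector field of \eqref{eq:comb} is tangent to this ray. With $X=r(1,x)$, the motion along the ray is
\[
\dot r=-r\,|X|^{d-4}\,\frac{p(X)\Phi(X)-q(X)G(X)}{p(X)+q(X)} .
\]
The right-hand side is smooth for $r>0$. If it were nonnegative at $r=1$, the solution starting there could not tend to $0$. Therefore
\[
p(1,x)\varphi(x)-q(1,x)g(x)>0\qquad\text{for all }x\in T .
\]
So $p(1,\cdot),q(1,\cdot)$ form a multiplier pair for $(\varphi,g)$ on $T$, and \eqref{eq:phig} gives the bound.
\end{proof}

\section{Conclusions}\label{sec:conc}

The joint-range conditions in the high-order S-Lemmas of \cite{ZZS} cannot be traded for rational multipliers whose degree depends only on the degrees of the data. With a single ball constraint and $d\ge4$, multipliers of degree $\Omega(nd)$ can be necessary, even if nonnegativity is not certified by sums of squares. The same bound holds for globally stabilizing rational convex combinations of two polynomial sub-systems. For fixed $d\ge4$ and unrestricted dimension, the worst-case degree at margin $\varepsilon$ has exact order $\log(1/\varepsilon)$.

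We have not determined whether $nd$ is the true worst-case order when the margin is unrestricted.

\begin{thebibliography}{99}

\bibitem{ABFR} J. Aspnes, R. Beigel, M. Furst and S. Rudich, \emph{The expressive power of voting polynomials}, Combinatorica, 14 (1994), pp.~135--148.

\bibitem{BRS} R. Beigel, N. Reingold and D. Spielman, \emph{PP is closed under intersection}, J. Comput. System Sci., 50 (1995), pp.~191--202.

\bibitem{BGP} G. Blekherman, J. Gouveia and J. Pfeiffer, \emph{Sums of squares on the hypercube}, Math. Z., 284 (2016), pp.~41--54.

\bibitem{Fer} E. Feron, \emph{Quadratic stabilizability of switched systems via state and output feedback}, Technical Report CICS-P-468, MIT, 1996.

\bibitem{GV} D. Grigoriev and N. Vorobjov, \emph{Complexity of Null- and Positivstellensatz proofs}, Ann. Pure Appl. Logic, 113 (2001), pp.~153--160.

\bibitem{ISW} Y. Ishai, A. Sahai and D. Wagner, \emph{Private circuits: securing hardware against probing attacks}, in CRYPTO 2003, pp.~463--481.

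\bibitem{Juk} P. Jukic, \emph{Higher degree S-lemma and the stability of quadratic modules}, arXiv:1701.07013, 2017.

\bibitem{MP} M. Minsky and S. Papert, \emph{Perceptrons}, MIT Press, 1969.

\bibitem{New} D. J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J., 11 (1964), pp.~11--14.

\bibitem{PT} I. P\'olik and T. Terlaky, \emph{A survey of the S-lemma}, SIAM Rev., 49 (2007), pp.~371--418.

\bibitem{PD} A. Prestel and C. N. Delzell, \emph{Positive Polynomials}, Springer, 2001.

\bibitem{She} A. A. Sherstov, \emph{Optimal bounds for sign-representing the intersection of two halfspaces by polynomials}, Combinatorica, 33 (2013), pp.~73--96.

\bibitem{Ste} G. Stengle, \emph{Complexity estimates for the Schm\"udgen Positivstellensatz}, J. Complexity, 12 (1996), pp.~167--174.

\bibitem{Blo} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638, 2026.

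\bibitem{WPD} M. A. Wicks, P. Peleties and R. A. DeCarlo, \emph{Construction of piecewise Lyapunov functions for stabilizing switched systems}, in Proc. 33rd IEEE Conference on Decision and Control, 1994.

\bibitem{Yak} V. A. Yakubovich, \emph{S-procedure in nonlinear control theory}, Vestnik Leningrad. Univ., 1 (1971), pp.~62--77.

\bibitem{ZZS} K. Zhang, L. Zhang and F. Sun, \emph{High-order S-Lemma with application to stability of a class of switched nonlinear systems}, arXiv:1403.1016, 2014.

\bibitem{ZG} Y. Zhao and T. Gan, \emph{Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares}, arXiv:2610.26976, 2026.

\end{thebibliography}

\end{document}
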